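\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[left=3.6cm,right=3.6cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\centering\small}{\thesection.}{1em}{}
\titleformat{\subsection}{\small\bfseries}{\thesubsection.}{1em}{}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\overset{P}{\to}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\normalsize\bf WHY DOES THE EMPIRICAL CROSS-OVER FUNCTION FIND THE JUMPS?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bharath, Pozdnyakov and Dey base a test for jumps on the theorem that the empirical cross-over function of the increments changes sign between the diffusion cluster and the jump cluster. We prove this theorem from one deterministic inequality: deleting the continuous part of the path moves the function by at most four times the largest continuous increment, and what remains is explicit. We also give a direct proof of the central limit theorem that calibrates the test, and show that its statement for general distributions needs a tail condition.\\[1ex]
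{\footnotesize KEYWORDS: Clustering; Order statistics; Split point; Test for jumps.}
\end{abstract}

\section{INTRODUCTION}

Since \citet{merton}, log prices have often been modeled as a Brownian motion with drift plus jumps at Poisson times. When such a path is sampled finely, most increments are close to zero and a few are close to the size of a jump. \citet*{BPD}, hereafter BPD, proposed to detect jumps by looking for these two clusters. Their statistic is the last point $p_n$ at which the empirical cross-over function (ECF) changes sign. The ECF derives from the criterion of \citet{hartigan} and was studied in \citet{ECF,EJS}.

The main theorem of BPD, their Theorem 3, says that in the presence of jumps the sign change occurs at the boundary between the clusters. Their argument treats each sign by a separate chain of bounds and rests on two lemmas. One estimates the expected sample range through an integral formula and H\"older's inequality; the other compares sample maxima through the Borel--Cantelli lemma. We know of no other proof. Our proof needs neither lemma. {\it The ECF is a Lipschitz function of the data, with constant $4$ for every sample size, so it is enough to compute it for the jumps alone.} This gives both signs at once, at all the required indices simultaneously, and almost surely. The use of path continuity to separate jumps from the other increments is the idea behind the threshold method of \citet{mancini}, and the fact that sorting is a contraction is classical.

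The level of the test depends on two further statements, Theorems 1 and 2 of BPD, on the consistency and asymptotic normality of $p_n$. For their proofs BPD refer to \citet{EJS}, where the split point is confined to a compact subinterval of $(0,1)$. The route taken there passes through a functional limit theorem for the ECF, continuity of its limit, a bound on spacings and a separate proof of the $\sqrt n$ rate; \citet{dep} takes a similar route for dependent data. We replace these steps by a single expansion at the crossing index, so that all three theorems are treated here without appeal to those papers.

Two corrections to the printed statements are needed. Theorem 3 must be read with the indexing used in its original proof, which differs by one from the definition of the ECF (Remark \ref{index}). Theorems 1 and 2 hold for normal data, which is the case the test uses, but fail for some distributions satisfying their hypotheses (Remark \ref{pareto}).

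Section \ref{model} describes the model. Section \ref{criterion} recalls the clustering criterion and states the limit theorems for $p_n$. Section \ref{test} contains the main theorem and the test, and Section \ref{conclusion} comments on their scope. Theorems are numbered as in BPD. Proofs are in the Appendix; that of the main theorem comes first and uses no other result of this article.

\section{JUMP DIFFUSION MODEL}\label{model}

Let $B_t$ be a standard Brownian motion and $P_t$ an independent Poisson process of intensity $\lambda>0$. For $\mu\in\mathbb R$ and $\sigma,h>0$, the Merton model with constant jump size is
\[
X_t=X_0+C_t+hP_t,\qquad C_t=\mu t+\sigma B_t,\qquad 0\le t\le 1.
\]
Write $W_i$, $\xi_i$ and $N_i$ for the increments of $X$, $C$ and $P$ over $((i-1)/n,i/n]$, so that
\begin{equation}\label{incr}
W_i=\xi_i+hN_i,\qquad 1\le i\le n.
\end{equation}
BPD approximate the law of $W_i$ by the mixture
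\[
\Big(1-\frac\lambda n\Big)N\Big(\frac\mu n,\frac{\sigma^2}n\Big)+\frac\lambda n\,N\Big(\frac\mu n+h,\frac{\sigma^2}n\Big).
\]
A sample from this mixture is again given by (\ref{incr}), with the $N_i$ now i.i.d.\ Bernoulli$(\lambda/n)$ and independent of $B$. We treat both models. In each, put
\[
k^*=\#\{i:N_i=0\},\qquad \varepsilon_n=\max_{1\le i\le n}|\xi_i|.
\]
Thus $k^*$ is the size of the first cluster.

\section{THE CLUSTERING CRITERION}\label{criterion}

\subsection{Empirical Cross-over Function}

Let $W_{(1)}\le\dots\le W_{(n)}$ be the ordered observations, $n\ge3$. For $1\le k\le n$ set
\begin{equation}\label{gk}
g_k=\bigg[\frac1k\sum_{j\le k}W_{(j)}-W_{(k)}\bigg]+\bigg[\frac1{n-k}\sum_{j>k}W_{(j)}-W_{(k+1)}\bigg],
\end{equation}
where the second bracket is omitted if $k=n$. The ECF is the step function $G_n$ equal to $g_k$ on $[(k-1)/n,k/n)$.

\subsection{Empirical split point}

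Our samples almost surely have no ties, so $g_1>0$, $g_{n-1}<0$ and $g_n<0$. The empirical split point of BPD is then
\[
p_n=\frac1n\max\{k<n:g_kg_{k+1}\le0\}=\frac1n\max\{k:g_k\ge0\}.
\]
For the rest of this section the $W_i$ are i.i.d.\ with a fixed distribution function $F$ and quantile function $Q$. The assumptions are those of BPD.
\begin{description}
\item[$A1$.] $F$ has a density $f$, and $Q$ is its unique inverse on $(0,1)$.
\item[$A2$.] $EW_1=0$ and $EW_1^2=1$.
\item[$A3$.] $Q$ has two continuous derivatives on $(0,1)$.
\end{description}
Assumption $A2$ only fixes location and scale, on which $p_n$ does not depend. The population cross-over function is
\[
G=Q_l+Q_u-2Q,\qquad Q_l(p)=\frac1p\int_0^pQ,\qquad Q_u(p)=\frac1{1-p}\int_p^1Q.
\]
Because $p_n$ is the \emph{last} crossing, it is sensitive to the largest observations. Let $q(u)=Q(1-u)$, which is positive for small $u$, and define
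\[
\kappa=\sup_{t>1}\ \limsup_{u\downarrow0}\frac{q(u/t)}{q(u)}\in[1,\infty].
\]
For the normal, exponential and lognormal laws, and for laws bounded above, $\kappa=1$.

\begin{theorem}\label{cons}
Under $A1$--$A3$, let $p_0$ be the only zero of $G$. If $\kappa<2$, then $p_n\pto p_0$. If $\kappa>2$, then $p_n$ does not converge to $p_0$ in probability.
\end{theorem}

With $x^\pm=\max(\pm x,0)$ and $Q'=1/f(Q)$, the variable that determines the asymptotic variance in BPD can be written as
\[
\theta_p=\frac{(W_1-Q(p))^+}{1-p}-\frac{(W_1-Q(p))^-}{p}+2Q'(p)\,\mathbb I_{W_1<Q(p)}.
\]

\begin{theorem}\label{clt}
Under $A1$--$A3$, let $G(p_0)=0$ and $G'(p_0)<0$. Let $K=K_n$ be any random index with $K/n\pto p_0$ and $P(g_Kg_{K+1}\le0)\to1$. Then
\[
\sqrt n\,\Big(\frac Kn-p_0\Big)\Rightarrow N\bigg(0,\frac{\Var(\theta_{p_0})}{G'(p_0)^2}\bigg).
\]
In particular, $\sqrt n(p_n-p_0)$ has this limit if and only if $p_n\pto p_0$.
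\end{theorem}

\begin{remark}\label{pareto}
BPD state consistency and asymptotic normality of $p_n$ with no tail condition in the hypotheses, although their supporting lemma concerns normal data. Some condition is necessary, as \citet[Section 4]{EJS} anticipated. Take the Pareto law $Q(p)=(1-p)^{-1/3}$, which has finite variance. With $s=(1-p)^{1/3}$,
\[
G(p)=\frac{3(1-s^2)}{2(1-s^3)}+\frac3{2s}-\frac2s=\frac{2s^2+2s-1}{2s(1+s+s^2)}.
\]
The only zero is at $s=(\sqrt3-1)/2$, and $G'(p_0)<0$. After standardization $A1$--$A3$ hold, but $\kappa=\infty$, so $p_n$ is inconsistent.
\end{remark}

For normal data the variance is an absolute constant, given numerically in \citet{EJS}.

\begin{proposition}\label{normal}
For an i.i.d.\ sample from any nondegenerate normal law,
\[
\sqrt n\,\Big(p_n-\frac12\Big)\Rightarrow N\Big(0,\frac{\pi}{4(\pi-2)}\Big).
\]
\end{proposition}

\section{TEST FOR JUMPS}\label{test}

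We return to the increments (\ref{incr}). If the continuous part were absent, the sample would consist of $k^*$ zeros and a few copies of $h$. Its ECF would be at least $h/2$ just before $k^*$ and close to $-h$ after $k^*$. The main theorem says that these signs survive the addition of the continuous part. The only event we need is
\[
E_n=\big\{N_i\le1\text{ for all }i,\quad k^*\ge n/2,\quad \varepsilon_n\le h/16\big\},
\]
on which the first cluster consists of exactly the $k^*$ smallest observations.

\begin{theorem}\label{main}
In both models $P(E_n)\to1$, and in the Merton model $E_n$ almost surely occurs for all large $n$. On $E_n$, if $2\le k^*\le n-1$, then
\begin{enumerate}
\item $g_k\le-h/4$ for every $k$ with $k^*+1\le k\le n$;
\item $g_{k^*-1}\ge h/4$.
\end{enumerate}
\end{theorem}

Since $P(2\le k^*\le n-1)\to1-e^{-\lambda}>0$, the two conclusions also hold with conditional probability tending to one given $2\le k^*\le n-1$. The sign at the index between them is not needed for the test, but it identifies $p_n$ exactly.

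\begin{proposition}\label{edge}
In both models, conditionally on $2\le k^*\le n-1$, we have $g_{k^*}<0$, and hence $p_n=(k^*-1)/n$, with probability tending to one.
\end{proposition}

\begin{remark}\label{index}
Theorem 3 of BPD asserts that, with probability tending to one, $G_n(k/n)\le0$ for $k^*+1\le k\le n-1$ and $G_n((k^*-1)/n)\ge0$. Their proof evaluates $G_n(k/n)$ as $g_k$, and with this reading Theorem \ref{main} contains both assertions. The definition of the ECF gives $G_n(k/n)=g_{k+1}$ instead. With that reading the first assertion still follows from Theorem \ref{main}, while the second becomes $g_{k^*}\ge0$, which Proposition \ref{edge} shows to be false.
\end{remark}

The test can now be run without estimating a variance. Declare that the path has jumps when
\[
\sqrt{\frac{4(\pi-2)n}{\pi}}\ \Big|p_n-\frac12\Big|>z_{\alpha/2},
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ point of $N(0,1)$. By Proposition \ref{normal} and the invariance of $p_n$, the asymptotic level is $\alpha$. By Theorem \ref{main}, on almost every path of the Merton model that has a jump, eventually $p_n\ge(k^*-1)/n\to1$, so the test rejects for all large $n$.

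\section{CONCLUDING REMARKS}\label{conclusion}

The proof of Theorem \ref{main} uses nothing about $C$ except the continuity of its paths. The theorem therefore holds for any continuous process $C$, including stochastic volatility models and processes that depend on the jumps. The calibration in Proposition \ref{normal}, on the other hand, does use i.i.d.\ normal increments.

Theorem \ref{clt} gives the central limit theorem for $p_n$ in every case in which it is true. Theorem \ref{cons} says which cases these are, except when $\kappa=2$, which we leave undecided.

\section{APPENDIX}

\subsection{Proof of Theorem \ref{main}:}

By uniform continuity of $C$, $\varepsilon_n\to0$ almost surely. A Poisson path has finitely many jumps, at distinct times, so in the Merton model $E_n$ occurs for all large $n$. In the mixture model $N_i\le1$ always, and $P(k^*<n/2)\le2\lambda/n$ by Markov's inequality. Thus $P(E_n)\to1$ in both.

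Now work on $E_n$, and let $g_k^0$ be the expression (\ref{gk}) for the sample $hN_1,\dots,hN_n$. This sample has $k^*$ zeros and $n-k^*$ copies of $h$, so
\[
g^0_{k^*-1}=\frac{n-k^*}{n-k^*+1}\,h\ge\frac h2,\qquad\quad g_k^0=-\frac{k^*}{k}\,h\le-\frac h2\quad(k^*<k\le n).
\]
An order statistic is nondecreasing in each observation and commutes with adding a constant to all of them. Since $|W_i-hN_i|\le\varepsilon_n$, corresponding order statistics of the two samples therefore differ by at most $\varepsilon_n$. The same is then true of each of the four terms in (\ref{gk}), whence
\[
|g_k-g_k^0|\le4\varepsilon_n\le h/4\qquad(1\le k\le n).
\]
Both assertions follow. \qed

\subsection{Proof of Proposition \ref{edge}:}

Write $\xi_i=\mu/n+\sigma Z_i/\sqrt n$, where the $Z_i$ are i.i.d.\ standard normal and independent of the $N_i$. On $E_n$, each bracket of $g_{k^*}$ involves one cluster only, so
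\[
\frac{\sqrt n}{\sigma}\,g_{k^*}\le\frac1{k^*}\sum_{i:N_i=0}Z_i-\max_{i:N_i=0}Z_i+2\sum_{i=1}^nN_i|Z_i|.
\]
The last term has mean at most $2\lambda$. Given the $N_i$, with $k^*\ge n/2$, the first term is $N(0,1/k^*)$ and the maximum is over at least $n/2$ independent standard normal variables. Hence the right side tends to $-\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{cons}:}

\emph{Away from the endpoints.} We find the sign of $G$ as in \citet{EJS}. Hartigan's split function $\beta=pQ_l^2+(1-p)Q_u^2$ is positive and has derivative $(Q_u-Q_l)G$. It tends to $0$ at both ends of $(0,1)$, by $A2$ and the Cauchy--Schwarz inequality. As $p_0$ is the only zero of $G$, it follows that $G>0$ on $(0,p_0)$ and $G<0$ on $(p_0,1)$.

By the Glivenko--Cantelli theorem, the empirical quantile function $Q_n$ almost surely converges to $Q$ uniformly on compact subsets of $(0,1)$. Also $\int|Q_n|\to\int|Q|$ by the strong law, so $Q_n\to Q$ in $L^1$ by Scheff\'e's lemma. The averages in (\ref{gk}) are those of $Q_n$ over $(0,k/n)$ and $(k/n,1)$. Hence, almost surely,
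\begin{equation}\label{bulk}
g_k-G(k/n)\to0\quad\text{uniformly for $k/n$ in any compact subset of $(0,1)$.}
\end{equation}
Only crossings near $1$ remain to be examined. Write $Y_i=W_{(n+1-i)}=q(V_i)$, where $V_1<\dots<V_n$ are uniform order statistics. For $1\le m<n$,
\begin{equation}\label{top}
g_{n-m}=\frac1{n-m}\sum_{j\le n-m}W_{(j)}+\frac1m\sum_{i\le m}Y_i-Y_m-Y_{m+1}.
\end{equation}

\emph{The case $\kappa<2$.} Fix $\eta>0$. The vector $(V_i)$ has the law of $(\Gamma_i/\Gamma_{n+1})$, where the $\Gamma_i$ are partial sums of i.i.d.\ standard exponential variables. By the strong law, the sequence $\Gamma_i/i$ is almost surely bounded away from $0$ and $\infty$. So there is a constant $c$ such that, for each $n$, with probability at least $1-\eta$,
\begin{equation}\label{ratio}
V_{m+1}/V_i\le cm/i\qquad\text{for all }1\le i\le m<n.
\end{equation}
Choose $a\in(\kappa,2)$, and then $\tau\in(0,1)$ so small that $\gamma=2-ac^\tau/(1-\tau)>0$. Put $t=a^{1/\tau}$, and choose $u_0$ with $q(u_0)>0$ and $q(v/t)\le aq(v)$ for all $v\le u_0$. Iterating this inequality $1+\lfloor\log_t(v/u)\rfloor$ times, as in the usual proof of Potter's bounds \citep[see][]{BGT}, gives
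\[
q(u)\le a\,(v/u)^\tau q(v)\qquad(0<u\le v\le u_0).
\]
Thus (\ref{ratio}) and $V_{m+1}\le u_0$ imply
\[
\frac1m\sum_{i\le m}Y_i\le ac^\tau\,Y_{m+1}\,\frac1m\sum_{i\le m}\Big(\frac im\Big)^{-\tau}\le\frac{ac^\tau}{1-\tau}\,Y_{m+1}=(2-\gamma)Y_{m+1}.
\]
The first term of (\ref{top}) is at most the sample mean $\overline W$, so $g_{n-m}\le\overline W-\gamma q(u_0)$. With probability tending to one, this bound is negative and $V_{m+1}\le u_0$ for all $m\le nu_0/2$. Hence, with probability at least $1-\eta-o(1)$, $g_k<0$ for all $k\ge n(1-u_0/2)$. Together with (\ref{bulk}) and the sign of $G$, this gives $\limsup P(|p_n-p_0|>\delta)\le\eta$ for every $\delta>0$. Since $\eta$ is arbitrary, $p_n\pto p_0$.

\emph{The case $\kappa>2$.} There are $a>2$, $t>1$ and a sequence $u\downarrow0$ along which $q(u/t)\ge aq(u)>0$. Fix $m$ with $a(m-1)/m>2$, and take $n=\lceil1/u\rceil$. The event $\{V_{m-1}\le u/t,\ V_m>u\}$ has probability
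\[
\binom n{m-1}\Big(\frac ut\Big)^{m-1}(1-u)^{n-m+1}\to\frac{e^{-1}t^{1-m}}{(m-1)!}>0.
\]
On this event $Y_i\ge aq(u)$ for $i<m$, and $Y_{m+1}\le Y_m\le q(u)$. The last three terms of (\ref{top}) then sum to at least $(a(m-1)/m-2)q(u)$, which is positive and increases as $u\downarrow0$. The first term tends to $0$ almost surely, because $Q_n\to Q$ in $L^1$. So along this sequence the probability that $g_{n-m}>0$, and hence that $p_n\ge1-m/n$, stays bounded away from zero. \qed

\subsection{Proof of Theorem \ref{clt}:}

Translating the data changes none of $g_k$, $G$ and $\theta_{p_0}$, so we drop the centering in $A2$ and take $Q(p_0)=0$. Put
\[
\hat p=\frac Kn,\qquad \rho=|\hat p-p_0|+n^{-1/2},\qquad r_n=\frac1n\sum_{i=1}^n\mathbb I_{W_i<0},\qquad A_n^\pm=\frac1n\sum_{i=1}^nW_i^\pm.
\]
Then $\rho\pto0$ and $\hat p-r_n=O_p(\rho)$.

Let $H_n$ be the empirical distribution function of the uniform variables $F(W_i)$, and let $\alpha_n(u)=\sqrt n(H_n(u)-u)$. We use the following standard consequence of Donsker's theorem \citep[Theorem 19.3 and Lemma 19.24]{vdV}: $\alpha_n(u_n)-\alpha_n(p_0)\pto0$ for any random $u_n\pto p_0$. For $j\in\{K,K+1,K+2\}$, the Glivenko--Cantelli theorem allows the choice $u_n=F(W_{(j)})$, and we get $F(W_{(j)})-p_0=\hat p-r_n+o_p(n^{-1/2})$. Applying $Q$,
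\begin{equation}\label{quant}
W_{(j)}=Q'(p_0)(\hat p-r_n)+o_p(\rho).
\end{equation}

Let $k\in\{K,K+1\}$. As in \citet{ECF}, compare the sum of the $k$ smallest observations with the sum of the negative ones. They differ by $|k-nr_n|=O_p(n\rho)$ terms, each of absolute value at most $\max(|W_{(k)}|,|W_{(k+1)}|)=o_p(1)$. The complementary sums differ by the same terms. With (\ref{quant}), this gives
\[
g_k=\frac{A_n^+}{1-\hat p}-\frac{A_n^-}{\hat p}-2Q'(p_0)(\hat p-r_n)+o_p(\rho).
\]
Expand the two fractions about $\hat p=p_0$. Since $A_n^\pm\pto EW_1^\pm$ and
\[
G'(p_0)=\frac{EW_1^+}{(1-p_0)^2}+\frac{EW_1^-}{p_0^2}-2Q'(p_0),
\]
we obtain, for both values of $k$,
\[
g_k=T_n+G'(p_0)(\hat p-p_0)+o_p(\rho),\qquad T_n=\frac{A_n^+}{1-p_0}-\frac{A_n^-}{p_0}+2Q'(p_0)(r_n-p_0).
\]
Here $T_n$ is the average of $n$ independent copies of $\theta_{p_0}-2p_0Q'(p_0)$, whose mean is $G(p_0)=0$. So $\sqrt n\,T_n\Rightarrow N(0,\Var(\theta_{p_0}))$.

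With probability tending to one, zero lies between $g_K$ and $g_{K+1}$. Therefore
\[
T_n+G'(p_0)(\hat p-p_0)=o_p(\rho).
\]
This implies $\rho\le O_p(n^{-1/2})+o_p(1)\rho$, so $\rho=O_p(n^{-1/2})$. The same equation now reads $\sqrt n(\hat p-p_0)=-\sqrt n\,T_n/G'(p_0)+o_p(1)$. The last sentence of the theorem follows by taking $K=np_n$, since the stated limit implies consistency. \qed

\subsection{Proof of Proposition \ref{normal}:}

By invariance, take $W_1=Z$ standard normal, with distribution function $\Phi$. Let $M(t)=E(Z-t\mid Z>t)$, so that $G(\Phi(t))=M(t)-M(-t)$. As $M(t)$ is the mean of the density proportional to $e^{-tx-x^2/2}$ on $x>0$, differentiation gives $M'(t)=-\Var(Z\mid Z>t)<0$. Hence $p_0=1/2$ is the only zero of $G$, and
\[
G'(1/2)=2\sqrt{2\pi}\,M'(0)=-2\sqrt{2\pi}\,(1-2/\pi).
\]
Moreover $\theta_{1/2}=2Z+2\sqrt{2\pi}\,\mathbb I_{Z<0}$ has variance $4+2\pi-8=2(\pi-2)$. Finally $q(u)\sim\sqrt{2\log(1/u)}$, so $\kappa=1$. Theorems \ref{cons} and \ref{clt} apply and give the variance $\pi/(4(\pi-2))$. \qed

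\end{document}
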